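# Draws and Marginals of the Full-Covariance Variational Gaussian Approximation from Õ(√D) Gradients, for Well-Conditioned Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Particle flows for the variational Gaussian approximation (VGA) read the covariance off the spread of the particles, so in dimension $D$ they need more than $D$ particles to reach full rank. We introduce a randomized flow that needs far fewer. Consider a strongly log-concave target with condition number $\kappa$ and a Lipschitz Hessian, whose constant enters only through logarithms. The flow fits a full-rank Gaussian, with implicit covariance, from $\tilde O(\kappa^{16}k\sqrt D/\varepsilon)$ gradient evaluations. Averaged over the randomness of the fit, the law of $k$ draws is within total variation $\varepsilon$ of that of $k$ independent draws from the exact VGA. Each draw costs no more than the fit. The flow also recovers the covariance in operator norm, and all coordinate means and variances, from $\tilde O(\mathrm{poly}(\kappa)(\sqrt D/\varepsilon+1/\varepsilon^2))$ gradients. Conversely, for $k\ge2$, any method that fits a Gaussian and then draws from it needs $\tilde\Omega(k\sqrt D/\varepsilon)$ queries, even when $\kappa=2$ and queries return derivatives of all orders. This holds for large $D$ and small $\varepsilon$, provided $k\sqrt D/\varepsilon\le2^{D-1}$.

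**Keywords:** variational inference; Gaussian; particle flow; query complexity

## 1. Introduction

A posterior approximation is usually consulted through a few samples and some means and variances. The *Variational Gaussian Approximation* **(VGA)** provides these while accounting for correlations, but it has $D(D+3)/2$ parameters. In high dimensions it is therefore commonly replaced by a diagonal or low-rank version, which changes the answer.

Galy-Fajou, Perrone and Opper [1] proposed to store particles instead of parameters. Their *Gaussian Particle Flow* **(GPF)** uses only gradients and never forms a $D\times D$ matrix. They showed that $D+1$ particles recover a Gaussian target, whereas fewer particles give a low-rank approximation. Non-Gaussian targets were left open. Must a method with fewer particles than dimensions give up the full-covariance VGA? If not, how many gradient evaluations does it need?

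In this paper we answer both questions for well-conditioned log-concave targets with a Lipschitz Hessian. We introduce the *Mixed Particle Flow* **(MPF)**, in which the history of each particle defines a noisy full-rank covariance and an orthogonal transform averages these covariances. At fixed condition number and accuracy, $\tilde O(\sqrt D)$ particles and $\tilde O(\sqrt D)$ gradient evaluations in total give the marginals of the exact VGA and any fixed number of draws from it. We then prove that this is optimal, up to logarithms, among methods that fit a Gaussian and draw from it at least twice. To our knowledge, no earlier bound for the full-covariance VGA of these targets is sublinear in $D$.

## 2. Related Work

Let $p(x)\propto e^{-\varphi(x)}$ be a target on $\mathbb R^D$. *Variational Inference* **(VI)** minimizes $\mathrm{KL}[q\|p]$ over a tractable family of distributions $q$. We measure cost by the number of evaluations of $\nabla\varphi$, in exact arithmetic.

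We write $|\cdot|$ for the Euclidean (Frobenius) norm of vectors, matrices and tensors, $\|\cdot\|$ for the operator norm, and $\operatorname{sym}A=(A+A^\top)/2$. The symbols $c$ and $\lesssim$ involve positive universal constants only.

### 2.1. The Variational Gaussian Approximation

**Assumption 1.** *The Hessian $H=\nabla^2\varphi$ satisfies, for known $\kappa\ge1$ and $L\ge0$,*

$$\kappa^{-1}I\preceq H(x)\preceq I,\qquad \|H(x)-H(y)\|\le L|x-y|.$$

The upper bound $I$ only fixes the unit of length. For $\theta=(m,C)$, put $q_\theta=\mathcal N(m,C)$, $\bar g(\theta)=\mathbb E_{q_\theta}\nabla\varphi$ and $\bar H(\theta)=\mathbb E_{q_\theta}H$. The VGA $q_*=q_{\theta_*}$ is the Gaussian minimizer of the KL divergence. It exists and is the unique solution of

$$\bar g(\theta_*)=0,\qquad \bar H(\theta_*)=C_*^{-1};\tag{1}$$

see [2–4]. In particular, $I\preceq C_*\preceq\kappa I$.

### 2.2. Stochastic Gradients

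At fixed $\kappa$ and accuracy, the known bounds for reparametrization gradients are of order $D^2$ evaluations [5,8]. Bures–Wasserstein methods [6,7] and Price's estimator [8] take order $D$ iterations, each with a full Hessian. Park, Jang and Chen [9] obtain order $D$ gradients when the Hessian varies very little. They also prove a lower bound of $\kappa^{1-o(1)}$ queries.

These works control the Wasserstein distance or the KL gap of the fitted Gaussian, which is a stronger requirement than ours. Theorem 3 shows that it cannot be met with fewer than $\tilde\Omega(D)$ queries.

### 2.3. Particle-Based VI

GPF is Stein variational gradient descent with a centered linear kernel [1]. Liu et al. [10] prove mean-field convergence for such flows on strongly log-concave targets, and uniform-in-time particle bounds on Gaussian targets. Optimizing a full covariance with fixed Monte Carlo draws also requires at least $D$ of them [11].

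### 2.4. Related Approaches

A recent preprint [12] samples $p$ itself with $O_a(D^a)$ queries for every $a>0$, at $\kappa=2$ and constant accuracy. It does not compute the VGA, whose definition (1) involves averages under the unknown solution.

Several of our ingredients are borrowed. Products of independently sampled Hessians represent an inverse implicitly in [13]. Polynomial square roots are standard in Gaussian sampling [14], and Hadamard mixing of a pool of variables appears in [15]. Our error decomposition follows Talay and Tubaro [16]. Operator norms of flattened derivative tensors are familiar in high-dimensional sampling (see, e.g., [17]), and we claim no novelty for Lemma A1. The lower bound starts from Bakhvalov's randomly signed bumps [18].

## 3. Mixed Particle Flow

We first define a deterministic iteration whose fixed point is the VGA. We then realize it without bias by particles.

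### 3.1. A Parameter Flow with the Exact Fixed Point

For a step size $\eta$, let $\bar M=I-\eta\bar H(\theta)$ and

$$\Phi(m,C)=\big(m-\eta\bar g(\theta),\ \ \bar MC\bar M+\eta(I+\bar M)\big).\tag{2}$$

To first order in $\eta$, this is the Bures–Wasserstein flow $\dot m=-\bar g$, $\dot C=2I-\bar HC-C\bar H$ of [6]. The second-order terms are chosen so that (1) gives $\Phi(\theta_*)=\theta_*$ exactly. This matters because a bias of order $\eta$ in every eigenvalue would force $\eta\lesssim D^{-1/2}$.

### 3.2. Particle Dynamics

Let $N\ge2$ be a power of two. Let $U$ be a normalized Hadamard matrix, so that $U$ is orthogonal with entries $\pm N^{-1/2}$. The state consists of a mean $m^t$ and matrices $K_1^t,\dots,K_N^t$, which are never formed. We start from any $m^0$ and from $K_j^0=I$, and set

$$S_j^t=\operatorname{sym}K_j^t,\qquad C^t=\frac1N\sum_jS_j^t,\qquad\theta^t=(m^t,C^t).$$

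A *cloud* is obtained by drawing independent vectors $z_j\sim\mathcal N(0,S_j^t)$ and mixing them:

$$x_i=m^t+\sum_jU_{ij}z_j,\qquad i=1,\dots,N.\tag{3}$$

Every $x_i$ then has law $q_{\theta^t}$, although each $S_j^t$ was sampled only once. Given two independent clouds $(x_j)$ and $(x_j')$, and writing $M(x)=I-\eta H(x)$, we update

$$m^{t+1}=m^t-\frac\eta N\sum_j\nabla\varphi(x_j),\qquad K_j^{t+1}=M(x_j)K_j^tM(x_j')+\eta\big(I+M(x_j)\big).\tag{4}$$

Because the left and right factors are independent, the conditional mean of $\theta^{t+1}$ is exactly $\Phi(\theta^t)$.

### 3.3. Drawing Particles from Gradients

Fix $\delta\in(0,1/2]$. For a sufficiently large universal constant $c_0$, set

$$\ell=c_0\log\frac{\kappa DN(2+L+|\nabla\varphi(m^0)|)}{\delta},\quad \eta=\frac1{300\kappa^3\ell},\quad T=\Big\lceil\frac{2\kappa\ell}\eta\Big\rceil,\quad Q=\lceil4\kappa\ell\rceil.\tag{5}$$

The notation $\tilde O$ hides powers of $\ell$.

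By (4),

$$K_j^{t+1}v=M(x_j)\big(K_j^tM(x_j')v+\eta v\big)+\eta v.$$

This recursion does not branch, and neither does its transpose. A product $S_j^tv$ therefore takes $4t$ Hessian–vector products, at past positions with index $j$ only. We replace each of them by a difference of gradients over a step of length $e^{-\ell}$.

Write $\sqrt{1-x}=\sum_ra_rx^r$ and $A=I-(S_j^t-I/4)/\kappa$. In place of an exact draw from $\mathcal N(0,S_j^t)$, we use

$$z_j=\sqrt\kappa\sum_{r=0}^Qa_rA^r\zeta+\tfrac12\zeta',\qquad\zeta,\zeta'\sim\mathcal N(0,I)\text{ independent}.\tag{6}$$

### 3.4. Algorithm and Properties

**Algorithm 1: Mixed Particle Flow (MPF)**

> **Input:** gradient $\nabla\varphi$, constants $\kappa,L$, starting point $m^0$, cloud size $N$, tolerance $\delta$.
>
> **for** $t=0,\dots,T-1$ **do**
> 1. Draw two independent clouds by (6) and (3).
> 2. Store their positions and gradients. This defines $K_j^{t+1}$ through (4).
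> 3. Update the mean by (4).
>
> **Output:** $\hat q=\mathcal N(m^T,C^T)$, represented by $m^T$ and the stored clouds.
>
> **To sample:** return $y=m^T+N^{-1/2}\sum_jz_j$, with fresh $z_j$ from (6) at time $T$.

On the rare event that $C^T$ is not positive definite, we define $\hat q=\mathcal N(m^T,I)$. The costs follow directly from (5):

- The fit takes $O(NT^2Q)=O(\kappa^9\ell^5N)$ gradient evaluations, in $O(\kappa^9\ell^5)$ parallel rounds.
- Each later draw, or each later cloud, takes $O(NTQ)=O(\kappa^5\ell^3N)$ evaluations.
- Storage is $O(NTD)$, and the additional arithmetic is $\tilde O(D)$ per evaluation.

#### 3.4.1. Draws and Marginals for Non-Gaussian Targets

**Theorem 1.** *Under Assumption 1, let $1\le k\le N$, and let $y_1,\dots,y_k$ be drawn after a single run of Algorithm 1. Then*

$$\mathrm{TV}\big(\mathrm{Law}(y_1,\dots,y_k),\,q_*^{\otimes k}\big)\le c\,\kappa^7\,\frac{k\sqrt D}N+\delta,$$

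*where the law includes the randomness of the run. The same bound holds for the mixture $\mathbb E[\hat q^{\otimes k}]$. In particular, a fit costing $\tilde O(\kappa^{16}k\sqrt D/\varepsilon)$ gradient evaluations achieves error $\varepsilon\in(0,1)$.*

**Proof.** See Appendix F. □

**Theorem 2.** *Under Assumption 1, let $N\ge\log(D/\delta)$. Fix unit vectors $u_1,\dots,u_D$, for instance the coordinate axes, and let $(x_i)$ be one more cloud drawn at time $T$. With probability at least $1-\delta$, the three errors*

$$\|C^T-C_*\|,\qquad\max_a|u_a^\top(m^T-m_*)|,\qquad\max_a\Big|\frac1N\sum_i\big(u_a^\top(x_i-m^T)\big)^2-u_a^\top C_*u_a\Big|$$

*are all at most $c\big(\kappa^3\sqrt{\log(D/\delta)/N}+\kappa^7\sqrt D/N\big)$.*

**Proof.** See Appendix G. □

The rate has a simple origin. The noise in $\theta^t$ can have total variance of order $D/N$, which is large. In any one direction, however, its variance is only of order $1/N$. Its covariance therefore has Frobenius norm of order $\sqrt D/N$, and Gaussian averages respond to centered noise through this norm.

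#### 3.4.2. Optimality

An *$n$-query fit* is a randomized procedure that adaptively queries $n$ points, receives $\varphi$ and all its derivatives there, and then fixes a mean $\hat m$. Its covariance $\hat C\succeq0$ may be random and may depend on $\varphi$ without restriction. Implicit covariances are thus allowed, and their later use is free.

**Theorem 3.** *Let $D\ge256$, $k\ge2$ and $2\le n\le2^{D-1}$. For every $n$-query fit there is a smooth $\varphi$, minimized at $0$ and satisfying Assumption 1 with $\kappa=2$ and $L=1$, such that*

$$\mathrm{TV}\big(\mathbb E[\mathcal N(\hat m,\hat C)^{\otimes k}],\,q_*^{\otimes k}\big)\ge c\min\Big\{1,\frac{k\sqrt D}{n\log^{10}n}\Big\}.$$

*For the same $\varphi$, we have $|\hat m-m_*|^2\ge cD/(n\log^{10}n)$ with probability at least $1/2$.*

**Proof.** See Appendix H. □

**Corollary 1.** *Fix $\kappa\ge2$ and $L\ge1$, and consider the targets that satisfy Assumption 1 and have mode $0$. Let $D\ge256$ and $k\ge2$, let $\varepsilon$ be below a universal constant, and suppose $k\sqrt D/\varepsilon\le2^{D-1}$. The least number of queries for a fit whose $k$ draws are within total variation $\varepsilon$ of $q_*^{\otimes k}$, on all these targets, is $\tilde\Theta(k\sqrt D/\varepsilon)$. For fixed $k$, MPF attains this with the cost of the draws included.*

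**Proof.** Use Theorem 1 with $m^0=0$ and $\delta=\varepsilon/2$. Apply Theorem 3 to any fit with $n\le k\sqrt D/\varepsilon$. □

### 3.5. Comparison with GPF

At a fixed point of GPF, the matrix $N^{-1}\sum_i\nabla\varphi(x_i)(x_i-m)^\top$ is the orthogonal projector onto the span of the centered particles. Its trace is therefore at most $N-1$. By strong convexity, this trace is at least $\kappa^{-1}$ times the trace of the empirical covariance. The average coordinate variance of GPF is thus at most $\kappa(N-1)/D$, while that of the VGA is at least $1$.

A cloud of MPF also has low rank. It is, however, a sample from a full-rank Gaussian, and Theorem 2 shows that its coordinate variances are accurate well before $N$ reaches $D$.

## 4. Discussion

For well-conditioned log-concave targets with a Lipschitz Hessian, far fewer than $D$ particles give draws and marginals of the full-covariance VGA. For a Gaussian that is fitted once and sampled at least twice, the cost of the fit is determined up to logarithms, in the range of Corollary 1.

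Theorem 1 concerns the law of the draws. It does not say that an individual $\hat q$ is close to $q_*$ in total variation, and Theorem 3 excludes this in general at sublinear polynomial cost. The lower bound does not cover a single draw or the estimation of marginals, where better rates may be possible. The powers of $\kappa$ are large and have not been optimized, and we have run no experiments. Reducing these powers and going beyond log-concavity remain open.

## Appendix A. Derivatives of Gaussian Averages

Let $\mathbb V$ be the Euclidean space of pairs $v=(b,B)$, with $b\in\mathbb R^D$ and $B$ symmetric. Primes on functions of $\theta$ denote derivatives in $\mathbb V$. Set

$$\Theta=\{(m,C):\tfrac14I\preceq C\preceq\kappa I\},\qquad\lambda=1-\frac\eta\kappa,\qquad\mu=1-\frac\eta{2\kappa}.$$

Gaussian averages are smooth on $\{C\succ0\}$ and obey the heat equation

$$\partial_v=b\cdot\nabla_m+\tfrac12\langle B,\nabla_m^2\rangle.\tag{A1}$$

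For $\xi\sim\mathcal N(0,I)$ and $f$ of polynomial growth, the Hermite tensors satisfy

$$\nabla_y^r\,\mathbb Ef(y+s\xi)=s^{-r}\,\mathbb E[f(y+s\xi)\mathrm{He}_r(\xi)],\qquad\mathbb E\langle A,\mathrm{He}_r(\xi)\rangle^2\le r!\,|A|^2.\tag{A2}$$

Let $\Psi_r(\theta)=\nabla_m^r\mathbb E_{q_\theta}\varphi$. This is a symmetric tensor, with $\Psi_1=\bar g$ and $\Psi_2=\bar H$. Square brackets after a tensor denote contraction.

**Lemma A1.** *If $C\succeq\gamma I$ and $B$ is a tensor of order $j$, with $1\le j\le r-1$, then*

$$|\Psi_r[B]|\le\sqrt{(j-1)!\,(r-j-1)!}\;(2/\gamma)^{(r-2)/2}\,|B|.$$

**Proof.** Write a draw from $q_\theta$ as $X=Y+s\xi_1+s\xi_2$, with independent terms, standard normal $\xi_1,\xi_2$, and $s^2=\gamma/2$. Let $A$ have order $r-j$. In $\langle\Psi_r,A\otimes B\rangle$, keep one index of $A$ and one index of $B$ on $H$. Apply (A2) in $\xi_1$ to the other indices of $A$, and in $\xi_2$ to the other indices of $B$. This gives

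$$\langle\Psi_r,A\otimes B\rangle=s^{-(r-2)}\,\mathbb E\big[A[\mathrm{He}_{r-j-1}(\xi_1)]^\top H(X)\,B[\mathrm{He}_{j-1}(\xi_2)]\big].$$

Now use $\|H\|\le1$, the Cauchy–Schwarz inequality and (A2). □

**Lemma A2.** *Let $|f|\le1$ be measurable and $C\succeq I/4$. Then $|\nabla_m^r\mathbb E_{q_\theta}f|\le2^r\sqrt{r!}$. If $f$ is defined on $(\mathbb R^D)^k$ and $u(\theta)=\mathbb E_{q_\theta^{\otimes k}}f$, then $|u'|\lesssim\sqrt k$ and $|u''|\lesssim k$.*

**Proof.** The first claim follows from (A2) with $s=1/2$. Together with (A1), it gives the second claim for $k=1$ in every dimension. The parameters of $q_\theta^{\otimes k}$ depend on $\theta$ through a linear map that multiplies norms by $\sqrt k$, which gives the general case. □

## Appendix B. Contraction of the Parameter Flow

**Lemma A3.** *We have $\Phi(\Theta)\subset\Theta$, and $\|(\Phi^n)'\|\le2\sqrt\kappa\,\mu^n$ on $\Theta$. Moreover, $|\Phi^T(\theta^0)-\theta_*|\le1/N$.*

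**Proof.** Since $(1-\eta)I\preceq\bar M\preceq\lambda I$, invariance follows from

$$\lambda^2\kappa+\eta(1+\lambda)=\kappa,\qquad(1-\eta)^2+\eta(2-\eta)=1.\tag{A3}$$

The squared Wasserstein distance $W_2^2(\theta_1,\theta_2)$ between two Gaussians is the minimum of $|m_1-m_2|^2+|\Gamma_1-\Gamma_2|^2$ over factors $\Gamma_i\Gamma_i^\top=C_i$ of equal width. Square factors attain it. We also use the inequality $|A^{1/2}-B^{1/2}|\le|A-B|/(2\sqrt\gamma)$ for $A,B\succeq\gamma I$. On $\Theta$, these facts give

$$W_2(\theta_1,\theta_2)\le|\theta_1-\theta_2|\le2\sqrt\kappa\,W_2(\theta_1,\theta_2).\tag{A4}$$

Take optimal square factors and let $w=W_2(\theta_1,\theta_2)$. The function $(m,\Gamma)\mapsto\mathbb E\varphi(m+\Gamma\xi)$ has gradient $(\bar g,\bar H\Gamma)$, and its Hessian lies between $\kappa^{-1}I$ and $I$. Hence $(m,\Gamma)\mapsto(m-\eta\bar g,\bar M\Gamma)$ is $\lambda$-Lipschitz. Also,

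$$|(\bar H_1-\bar H_2)\Gamma_1|\le|\bar H_1\Gamma_1-\bar H_2\Gamma_2|+|\bar H_2(\Gamma_1-\Gamma_2)|\le2w,$$

so $|\bar H_1-\bar H_2|\le4w$.

The covariance of $\Phi(\theta_i)$ has the factor $[\bar M_i\Gamma_i,\ (2\eta I-\eta^2\bar H_i)^{1/2}]$. Therefore

$$W_2^2(\Phi\theta_1,\Phi\theta_2)\le(\lambda^2+4\eta^3)w^2\le\mu^2w^2.$$

By (A4), $\Phi^n$ is $2\sqrt\kappa\mu^n$-Lipschitz on $\Theta$. This bounds its derivative, since $\Theta$ is the closure of its interior.

Let $x_\circ$ minimize $\varphi$. Strong convexity and (1) give

$$\mathbb E_{q_*}|x-x_\circ|^2\le\kappa\,\mathbb E_{q_*}[\nabla\varphi(x)\cdot(x-x_\circ)]=\kappa D.$$

Thus $W_2(\theta^0,\theta_*)\le\kappa|\nabla\varphi(m^0)|+2\sqrt{\kappa D}$. The last claim follows from $\mu^T\le e^{-\ell}$. □

## Appendix C. Propagation of Noise

For a finite family $J=(v_a)$, with $v_a=(b_a,B_a)\in\mathbb V$, define

$$\Lambda(J)=\sum_av_a\otimes v_a,\qquad\sigma(J)^2=\|\Lambda(J)\|,\qquad\rho(J)^2=\sup_{|u|=1}\sum_a|B_au|^2,$$

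and put $[J]=\max\{\sigma(J),\rho(J)\}$. Both $\sigma^2$ and $\rho^2$ are suprema of positive linear functionals of $\Lambda(J)$. They are therefore monotone and subadditive in $\Lambda(J)$.

We also use $\rho$ for families of arbitrary square matrices. It is a norm on such families, and $\rho((XB_aY))\le\|X\|\|Y\|\rho((B_a))$. Since $\operatorname{tr}\Lambda\le D\sigma^2+D\rho^2$ and $|\Lambda|^2\le\|\Lambda\|\operatorname{tr}\Lambda$,

$$|\Lambda(J)|\le\sqrt{2D}\,\sigma(J)\,[J].\tag{A5}$$

**Lemma A4.** *For $\theta\in\Theta$ and $n\ge0$, let $J_n=((\Phi^n)'(\theta)v_a)_a$. Then*

$$\sigma(J_n)\le2\sqrt\kappa\,\mu^n\sigma(J),\qquad[J_n]\lesssim\kappa^{5/2}\mu^n[J],$$

$$\Big|\sum_a(\Phi^n)''(\theta)[v_a,v_a]\Big|\lesssim\kappa^{11/2}\mu^n\sqrt D\,[J]^2.$$

**Proof.** The first bound follows from Lemma A3.

*Second bound.* Put $G_a=\bar H'v_a$. For a unit vector $u$, (A1) shows that the linear map $v\mapsto(\bar H'v)u$ has squared Frobenius norm at most $|\Psi_3[u]|^2+|\Psi_4[u]|^2$. By Lemma A1 this is $O(1)$, so

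$$\rho((G_a))\lesssim\sigma(J).\tag{A6}$$

The matrix part of $\Phi'v_a$ is

$$\bar MB_a\bar M-\eta(G_aC\bar M+\bar MCG_a)-\eta^2G_a.$$

Applying this along the orbit of $\theta$ gives $\rho(J_{s+1})\le\lambda\rho(J_s)+c\eta\kappa\,\sigma(J_s)$. The second bound now follows from the first, because $\sum_{s<n}\lambda^{n-1-s}\mu^s\le2\kappa\mu^n/\eta$.

*Third bound.* Put $P_a=\bar H''[v_a,v_a]$. The vector part of $\Phi''[v_a,v_a]$ is $-\eta\bar g''[v_a,v_a]$, and its matrix part is

$$-\eta(P_aC\bar M+\bar MCP_a)-\eta^2P_a-2\eta(G_aB_a\bar M+\bar MB_aG_a)+2\eta^2G_aCG_a.$$

By (A1), the sums $\sum_a\bar g''[v_a,v_a]$ and $\sum_aP_a$ are combinations of contractions of $\Psi_3,\dots,\Psi_6$ with blocks of $\Lambda(J)$. At least one index remains free in each contraction. Lemma A1 therefore bounds both sums by $c|\Lambda(J)|$.

By the Cauchy–Schwarz inequality,

$$\Big\|\sum_aG_aB_a\Big\|\le\rho((G_a))\rho(J),\qquad\Big\|\sum_aG_aCG_a\Big\|\le\kappa\,\rho((G_a))^2.$$

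The Frobenius norms are at most $\sqrt D$ times larger. With (A5) and (A6), we obtain

$$\Big|\sum_a\Phi''[v_a,v_a]\Big|\lesssim\eta\kappa\sqrt D\,\sigma(J)[J].\tag{A7}$$

By the chain rule, $\sum_a(\Phi^n)''[v_a,v_a]$ is a sum of $n$ terms. The term of index $s$ applies $(\Phi^{n-1-s})'$ to the sum in (A7), evaluated at $\Phi^s(\theta)$ for the family $J_s$. Its norm is at most $c\eta\kappa^{9/2}\mu^{n-1+s}\sqrt D[J]^2$. Since $\sum_s\mu^s\le2\kappa/\eta$, the claim follows. □

## Appendix D. Positivity and Implementation

We compare Algorithm 1 with a *reference process*. Let $\tau$ be the first time at which $S_j^t\succeq I/2$ fails for some $j$. For $t<\tau$, the reference process follows (3) and (4) with exact draws $z_j\sim\mathcal N(0,S_j^t)$. For $t\ge\tau$, it uses $\bar g(\theta^t)$ and $\bar H(\theta^t)$ in place of the gradients and Hessians in (4), so that $\theta^{t+1}=\Phi(\theta^t)$.

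**Lemma A5.** *The reference process always satisfies $\|K_j^t\|\le\kappa$ and $\theta^t\in\Theta$. Moreover, $\mathbb P(\tau\le T)\le\delta/4$.*

**Proof.** The norm bound follows by induction from (A3). It implies $\|K_j^{t+1}-K_j^t\|\le4\eta\kappa\le1/4$. Hence $\theta^{t+1}\in\Theta$ for $t<\tau$, whatever the positions of the clouds. For $t\ge\tau$, Lemma A3 applies.

Let $\bar M_t=I-\eta\bar H(\theta^t)$, and define

$$R^0=I,\qquad R^{t+1}=\bar M_tR^t\bar M_t+\eta(I+\bar M_t).$$

By (A3), $R^t\succeq I$. For fixed $j$, the difference $E^t=K_j^t-R^t$ satisfies

$$E^{t+1}=\bar M_tE^t\bar M_t+\Delta_t,$$

where $\Delta_t$ has mean zero given the past and $\|\Delta_t\|\le3\eta\kappa$.

Put $\|X\|_{(\ell)}=\big(\mathbb E\operatorname{tr}(X^\top X)^{\ell/2}\big)^{1/\ell}$. We use the uniform smoothness inequality of Ricard and Xu, in the form given in [19]: if $\ell\ge2$ and $\mathbb E[Y\mid X]=0$, then

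$$\|X+Y\|_{(\ell)}^2\le\|X\|_{(\ell)}^2+(\ell-1)\|Y\|_{(\ell)}^2.$$

It gives $\|E^{t+1}\|_{(\ell)}^2\le\lambda\|E^t\|_{(\ell)}^2+9\ell\eta^2\kappa^2D^{2/\ell}$. Hence $\|E^t\|_{(\ell)}^2\le9\ell\eta\kappa^3D^{2/\ell}=0.03\,D^{2/\ell}$. By Markov's inequality,

$$\mathbb P(\|E^t\|>1/2)\le D(0.12)^{\ell/2}\le De^{-\ell}.$$

A union bound gives $\mathbb P(\tau\le T)\le NTDe^{-\ell}\le\delta/4$. □

**Lemma A6.** *Algorithm 1 and the reference process can be coupled so that, with probability at least $1-\delta/2$, we have $\tau>T$ and the two coincide. The agreement includes up to $N$ later draws and one later cloud.*

**Proof.** Suppose $I/2\preceq S_j^t\preceq\kappa I$. Then $0\preceq A\preceq(1-1/(4\kappa))I$ in (6). Since $\sum_{r\ge1}|a_r|=1$, the polynomial in (6) differs from $(S_j^t-I/4)^{1/2}$ by at most $\sqrt\kappa e^{-\ell}$ in operator norm.

Say that a computed product has error $e$ if it is wrong by at most $e|v|$ on every input $v$. Finite differences compute products with $M(x)$ with error $e=Le^{-\ell}$, and (5) ensures $QTe\le1$. The errors $e_t$ for $K_j^t$ and its transpose satisfy $e_0=0$ and $e_{t+1}\le(1+e)^2e_t+4\kappa e$. Thus $e_t\lesssim\kappa Te$. Products with $A$ then have error $O(Te)$, and products with $A^r$, for $r\le Q$, have error $O(QTe)$.

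The first term in (6) therefore differs from $(S_j^t-I/4)^{1/2}\zeta$ by at most $c\sqrt\kappa(1+QTL)e^{-\ell}|\zeta|$. Two Gaussians with covariance $I/4$ are at total variation distance at most the distance between their means. Conditioning on $\zeta$, we see that the law of (6) is within

$$c\sqrt{\kappa D}\,(1+QTL)\,e^{-\ell}$$

of $\mathcal N(0,S_j^t)$ in total variation.

There are at most $N(2T+N+1)$ uses of (6). For large $c_0$, successive maximal couplings fail before time $\tau$ with total probability at most $\delta/4$. Lemma A5 completes the proof. □

## Appendix E. Decomposition of the Error

**Lemma A7.** *For the reference process, there is a continuous process $(Z_s)_{0\le s\le T}$ in $\Theta$ with $Z_0=\Phi^T(\theta^0)$, $Z_T=\theta^T$ and*

$$dZ_s=\sum_aw_a(s)\,d\beta_s^a+r_s\,ds,$$

*where $\beta$ is a standard Brownian motion. Writing $w(s)=(w_a(s))_a$, we have almost surely*

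$$\int_0^T\sigma(w(s))^2ds\lesssim\frac{\kappa^2}N,\qquad\int_0^T[w(s)]^2ds\lesssim\frac{\kappa^6}N,\qquad\int_0^T|r_s|\,ds\lesssim\frac{\kappa^7\sqrt D}N.$$

**Proof.** *One step.* Condition on the past at a time $t<\tau$. The two clouds form a Gaussian vector $X\in\mathbb R^{2ND}$ with mean $\mathbf m=(m^t,\dots,m^t)$ and covariance $\Sigma$. Since $U$ is orthogonal, $\Sigma\preceq\kappa I$. Every diagonal $D\times D$ block of $\Sigma$ equals $C^t\succeq I/2$. We realize $X$ as $\mathbf m+\Sigma^{1/2}(\beta_{t+1}-\beta_t)$.

Write (4) as $\theta^{t+1}=F(X)$. For $s\in[0,1]$, put

$$F_s(x)=\mathbb E_\xi F\big(x+\sqrt{1-s}\,\Sigma^{1/2}\xi\big),\qquad Y_s^t=F_s\big(\mathbf m+\Sigma^{1/2}(\beta_{t+s}-\beta_t)\big).$$

This is a continuous martingale from $\Phi(\theta^t)$ to $\theta^{t+1}$. It stays in the convex set $\Theta$, because $F$ takes values there. Its family $J_s^t$ of diffusion coefficients consists of the columns of $(\nabla F_s)\Sigma^{1/2}$.

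The two clouds are independent. Hence $F_s$ is obtained from (4) by replacing $\nabla\varphi(x)$ and $H(x)$ with $\Psi_1$ and $\Psi_2$, evaluated at $(x,(1-s)C^t)$. Let $M_s(x)$ be the resulting version of $M(x)$. Let $G_a$ be the contraction of $\Psi_3$ with the coordinate vector $\mathbf e_a$, at the particle being differentiated. The derivatives of $F_s$ in coordinate $a$ of $x_j$ and of $x_j'$ are, respectively,

$$-\frac\eta N\Big(\Psi_2\mathbf e_a,\ \operatorname{sym}\big(G_a(K_j^tM_s(x_j')+\eta I)\big)\Big),\qquad-\frac\eta N\Big(0,\ \operatorname{sym}\big(M_s(x_j)K_j^tG_a\big)\Big).$$

For a unit vector $u$, symmetry gives

$$\Big|\sum_au_aG_a\Big|^2=\sum_a|G_au|^2=|\Psi_3[u]|^2\le\gamma_s^2:=\min\Big\{\frac4{1-s},\,DL^2\Big\}.$$

The two bounds in the minimum come from Lemma A1 and from the Lipschitz assumption. The $D$ derivatives belonging to one particle therefore form a family with $[\,\cdot\,]\le\eta(1+2\kappa\gamma_s)/N$.

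Subadditivity over the $2N$ particles and the bound $\Sigma\preceq\kappa I$ yield

$$[J_s^t]^2\le\frac{2\kappa\eta^2(1+2\kappa\gamma_s)^2}N.$$

Since $\int_0^1\gamma_s^2ds\le4+4\log(1+DL^2)\lesssim\ell$, we conclude that

$$\int_0^1[J_s^t]^2ds\lesssim\frac{\eta^2\kappa^3\ell}N\lesssim\frac\eta N.\tag{A8}$$

For $t\ge\tau$, put $Y_s^t=\Phi(\theta^t)$ and $J_s^t=0$.

*All steps.* Define $Z_{t+s}=\Phi^n(Y_s^t)$, where $n=T-t-1$. These pieces agree at integer times. Itô's formula gives

$$w=(\Phi^n)'J_s^t,\qquad r=\tfrac12\sum_{v\in J_s^t}(\Phi^n)''[v,v].$$

Apply Lemma A4 and (A8), and sum over $n$ using $\sum_n\mu^n\le2\kappa/\eta$. □

## Appendix F. Proof of Theorem 1: Accuracy of the Draws

Let $f$ be measurable on $(\mathbb R^D)^k$ with $|f|\le1$, and put $u(\theta)=\mathbb E_{q_\theta^{\otimes k}}f$. For the reference process, Itô's formula, Lemmas A2 and A7, and (A5) give

$$|\mathbb Eu(\theta^T)-u(Z_0)|\le\mathbb E\int_0^T\Big(|u'|\,|r_s|+\tfrac12|u''|\,|\Lambda(w(s))|\Big)ds\lesssim\frac{\kappa^7k\sqrt D}N.$$

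By Lemmas A2 and A3, $|u(Z_0)-u(\theta_*)|\lesssim\sqrt k/N$. Taking the supremum over $f$ bounds the total variation distance between $\mathbb E[q_{\theta^T}^{\otimes k}]$ and $q_*^{\otimes k}$.

With exact draws $z_j$, the sampling rule of Algorithm 1 produces conditionally independent samples from $q_{\theta^T}$. Lemma A6 therefore transfers the bound to $(y_1,\dots,y_k)$ and to $\mathbb E[\hat q^{\otimes k}]$, at an additional cost of at most $\delta$. □

## Appendix G. Proof of Theorem 2: Accuracy of the Marginals

By Lemmas A3 and A7, the reference process satisfies

$$\theta^T-\theta_*=(b_T,B_T)+e,\qquad|e|\lesssim\kappa^7\sqrt D/N,$$

where $(b_s,B_s)$ is the martingale part of $Z_s$.

*Means.* Each $u_a^\top b_s$ has quadratic variation at most $c\kappa^2/N$. Hence $\mathbb P(|u_a^\top b_T|\ge x)\le2\exp(-Nx^2/(2c\kappa^2))$.

*Covariance.* For symmetric $A$ and $G$, the second derivative of $\operatorname{tr}e^A$ in direction $G$ is at most $\operatorname{tr}(e^AG^2)$. This follows in an eigenbasis of $A$ from $(e^x-e^y)/(x-y)\le(e^x+e^y)/2$. By Itô's formula,

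$$\operatorname{tr}(e^{\alpha B_s})\exp\Big(-\frac{\alpha^2}2\int_0^s\rho(w)^2\Big)$$

is thus a nonnegative supermartingale for every real $\alpha$. Optimizing over $\alpha$ gives $\mathbb P(\|B_T\|\ge x)\le2D\exp(-Nx^2/(2c\kappa^6))$.

*Cloud variances.* Work on the event $\tau>T$. Since $U$ is orthogonal,

$$\sum_i\big(u_a^\top(x_i-m^T)\big)^2=\sum_j(u_a^\top z_j)^2.$$

Given the fit, the variables $u_a^\top z_j$ are independent centered Gaussians. Their variances are at most $\kappa$ and average to $u_a^\top C^Tu_a$. By the weighted chi-square inequality [20], their mean square differs from this average by at most $2\kappa(\sqrt{x/N}+x/N)$, with probability at least $1-2e^{-x}$.

Choose the thresholds so that each of the three groups of estimates fails with probability at most $\delta/6$, including the union over $a$. Lemma A6 completes the proof. □

## Appendix H. Proof of Theorem 3: The Lower Bound

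We construct potentials with $\frac23I\preceq H\preceq\frac43I$ and $L\le1$. Replacing $\varphi(x)$ by $\varphi(\sqrt{3/4}\,x)$ then gives Assumption 1 with $\kappa=2$, and changes only constants.

### Appendix H.1. The Targets

Let $d=\lceil\log_2(2n)\rceil\le D$. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that vanishes on $[-\frac12,\frac12]$ and equals $1$ outside $(-1,1)$. For a table of signs $s:\{\pm1\}^d\to\{\pm1\}$ and $y\in\mathbb R^d$, define

$$b(y)=\prod_{i=1}^d\chi(dy_i),\qquad\psi_s(y)=s(\operatorname{sign}y)\,b(y),\qquad\phi_s(y)=\tfrac12|y|^2+a\psi_s(y).$$

Here $a=a_0d^{-5}$, for a small universal constant $a_0$.

The function $\psi_s$ is smooth and vanishes near $0$. Near any point it depends on at most one sign. For $r\le3$ we have $|\nabla^r\psi_s|\lesssim d^{3r/2}$, so $\phi_s$ satisfies the required bounds.

Let $\varphi$ be the sum of $G=\lfloor D/d\rfloor$ such potentials on disjoint blocks of coordinates, plus $x_i^2/2$ for each remaining coordinate. Choose all signs independently and uniformly. Note that $Gd\ge D/2$. By (1), the VGA of $\varphi$ is the product of the VGAs of the blocks.

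### Appendix H.2. The Variational Mean

Consider one block, with VGA $\theta=(m,C)$. Put $\theta_0=(0,I)$ and $P(\theta)=(\mathbb E_{q_\theta}\nabla\psi_s,\mathbb E_{q_\theta}\nabla^2\psi_s)$. By (1),

$$m=-a\,\mathbb E_{q_\theta}\nabla\psi_s,\qquad C-I=-aC\,\mathbb E_{q_\theta}\nabla^2\psi_s,\qquad\tfrac34I\preceq C\preceq\tfrac32I.$$

By Lemma A2 and (A1), $P$ is Lipschitz on $\{C\succeq I/4\}$ with a universal constant. Hence $|\theta-\theta_0|\le\frac32a|P(\theta_0)|+ca|\theta-\theta_0|$. For small $a_0$, it follows that

$$|m+a\,\mathbb E_{q_{\theta_0}}\nabla\psi_s|\lesssim a^2|P(\theta_0)|.$$

Gaussian integration by parts gives $P(\theta_0)=\mathbb E[(\xi,\xi\xi^\top-I)\psi_s(\xi)]$. This is a sum over the $2^d$ orthants of independently signed terms, each of norm $O(d2^{-d})$. Thus $\mathbb E_s|P(\theta_0)|^2\lesssim d^22^{-d}$. The vector part of $P(\theta_0)$ equals $w2^{-d}\sum_\omega s(\omega)\omega$, where

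$$w=\mathbb E[|\xi_1|b(\xi)]\ge\mathbb E[|\xi_1|\mathbf 1_{|\xi_1|\ge1}]\,(1-1/d)^{d-1}\ge\tfrac16.$$

Collecting the blocks, write $m_*=m_{\rm lin}+e$, where each block of $m_{\rm lin}$ is $-aw2^{-d}\sum_\omega s(\omega)\omega$. Define

$$V=\tfrac12a^2w^2Gd\,2^{-d}\gtrsim\frac D{n\log^{10}n}.$$

Then $\mathbb E|e|^2\lesssim Ga^4d^22^{-d}\lesssim a^2dV$. For small $a_0$, this gives $\mathbb P(|e|^2>V/8)\le1/4$.

### Appendix H.3. The Error of Any Fitted Mean

We may let each query reveal the relevant sign in every block. Condition on the revealed signs and on the internal randomness of the fit. At least half the signs in each block remain hidden, and they are independent and uniform. Hence

$$X:=\hat m-m_{\rm lin}=x_0+\sum_is_iv_i,$$

where the sum runs over the hidden signs and the vectors $x_0,v_i$ are fixed.

Put $\Lambda=\sum_iv_iv_i^\top$. Counting hidden signs gives $\operatorname{tr}\Lambda\ge V$. The identity $\sum_\omega\omega\omega^\top=2^dI$ gives $\|\Lambda\|\le a^2w^22^{-d}\le4V/D$. Moreover,

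$$\mathbb E|X|^2=|x_0|^2+\operatorname{tr}\Lambda,\qquad\operatorname{Var}|X|^2\le4x_0^\top\Lambda x_0+2|\Lambda|^2\le4\|\Lambda\|\,\mathbb E|X|^2.$$

By Chebyshev's inequality, $\mathbb P(|X|^2<V/2)\le64/D\le1/4$. Together with the bound on $e$, this yields

$$\mathbb P\big(|\hat m-m_*|^2\ge V/8\big)\ge\tfrac12.\tag{A9}$$

By averaging, (A9) holds for some fixed choice of signs. We keep that target from now on. This proves the second claim of the theorem.

### Appendix H.4. A Test on the Draws

Let $\Delta$ be the total variation distance in the theorem. We may assume $\Delta\le1/10$. Put $h=\lfloor k/2\rfloor$, let $\bar y_1,\bar y_2$ be the averages of two disjoint groups of $h$ draws, and define

$$A_\pm=\tfrac h2\,\big|(\bar y_1-m_*)\pm(\bar y_2-m_*)\big|^2.$$

Under $q_*^{\otimes k}$, the statistics $A_+$ and $A_-$ have the same law, with mean $\operatorname{tr}C_*$ and variance at most $9D/2$. Under the fit, given $(\hat m,\hat C)$, they have the laws of $|v+z|^2$ and $|z|^2$, where $z\sim\mathcal N(0,\hat C)$ and $v=\sqrt{2h}(\hat m-m_*)$.

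Let $R=10\sqrt D$ and $\mathcal I=[\operatorname{tr}C_*-R,\operatorname{tr}C_*+R]$. Chebyshev's inequality and $\Delta\le1/10$ give $\mathbb P(A_-\in\mathcal I)\ge0.85$ under the fit.

Conditioning on all components of $z$ except the one along a top eigenvector of $\hat C$ gives $\mathbb P(A_-\in\mathcal I\mid\hat m,\hat C)\le\sqrt{2R/\|\hat C\|}$. This is at most $0.1$ when $\|\hat C\|>200R$. With (A9), we obtain

$$\mathbb P\big(A_-\in\mathcal I,\ \|\hat C\|\le200R,\ |v|^2\ge hV/4\big)\ge\tfrac14.\tag{A10}$$

A noncentral chi-square variable is a central one with an independent Poisson number of additional pairs of degrees of freedom. Apply this in an eigenbasis of $\hat C$, where a null direction contributes the constant $v_i^2$. We find that $|v+z|^2$ has the law of $|z|^2+Y$, where $Y\ge0$ is independent of $z$ and

$$\mathbb EY=|v|^2,\qquad\operatorname{Var}Y=4v^\top\hat Cv.$$

Let $f(x)=\min\{1,(x-\operatorname{tr}C_*+R)_+/(402R)\}$. This function is nondecreasing. For $x\in\mathcal I$,

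$$f(x+Y)-f(x)\ge\frac12\cdot\frac Y{Y+400R}.$$

If $\|\hat C\|\le200R$, the Cauchy–Schwarz inequality gives

$$\mathbb E\frac Y{Y+400R}\ge\frac{(\mathbb EY)^2}{\mathbb E[Y(Y+400R)]}\ge\frac{|v|^2}{|v|^2+1200R}.$$

The statistic $f(A_+)-f(A_-)$ lies in $[-1,1]$ and has mean zero under $q_*^{\otimes k}$. Its mean under the fit is therefore at most $2\Delta$. By (A10),

$$2\Delta\ge\frac18\cdot\frac{hV/4}{hV/4+1200R}\gtrsim\min\Big\{1,\frac{kV}{\sqrt D}\Big\}.$$

Substituting the lower bound on $V$ completes the proof. □
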